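# Faith-Shap Is Faithful: Dimension-Free Accuracy and Sparsity of Shapley Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

An interaction index of order $\ell$ summarizes a black-box model by a polynomial of degree $\ell$. The Faithful Shapley Interaction index (Faith-Shap) is singled out by axioms and by a regression. Neither tells us how close its polynomial is to the model, or whether $\ell$ must grow with the number of features $d$. In this work we answer both questions with bounds that do not depend on $d$, measuring squared error with all coalition sizes weighted equally. For every bounded model, Faith-Shap is accurate whenever any low-order explanation is. This happens exactly when the model's output moves continuously, in mean square, as features are inserted in random order. For every monotone game the error is $O(1/\ell)$, which is optimal, while the worst-case errors of the Shapley Taylor, Shapley interaction, $n$-Shapley and Banzhaf indices diverge with $d$. We further show that, for monotone games, the $k$-th largest Faith-Shap score is at most $k^{-(\ell+1)/(2\ell)}$, and that $\varepsilon^{-2}\log d+\varepsilon^{-2\ell}$ evaluations recover all scores to Euclidean error $\varepsilon$. At each fixed order, these last two bounds hold and are tight up to logarithmic factors in $k$ and $1/\varepsilon$.

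## 1 Introduction

Attributions to single features miss effects that need several features at once, such as negation in a sentence. Interaction indices therefore score every set of at most $\ell$ features. Summing the scores inside a coalition gives a polynomial surrogate of the model, and an explanation is faithful to the extent that this surrogate agrees with the model.

Several indices are in use [11, 25, 2], and the choice among them has mostly been argued from axioms. Tsai, Yeh and Ravikumar [28] showed that Faith-Shap is the only weighted least squares index with the four Shapley axioms. But a best fit can still be a poor fit. Their comparison of surrogates uses two symmetric games with eleven players, and their Lasso estimator counts on the scores being sparse. Later work has made the scores cheaper to estimate. To our knowledge, it has not shown that any Shapley interaction index of fixed order stays accurate on a general class of models as $d$ grows.

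There is reason to doubt that it could. For uniformly random coalitions, some monotone games are asymptotically uncorrelated with every polynomial of fixed degree [1].

In this work we show that the picture changes for the coalitions that define the Shapley value, namely those met along a random ordering of the features. We characterize the models that have accurate low-order explanations and prove that Faith-Shap is accurate on all of them. We determine its exact rate on monotone games and show that the other standard indices fail there. We then derive the sparsity of its scores, and use it to find the query complexity of the full explanation of a monotone game. These results rest on a description of Faith-Shap as a truncated expansion in associated Legendre functions. This description also gives path integrals for scores of every order, which [28] obtained for the top order only.

## 2 Preliminaries

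### 2.1 Notations

A game is a function $v:2^{[d]}\to\mathbb R$, and its *order* is its degree as a multilinear polynomial. It is *monotone* if $v(S)\le v(T)$ for $S\subseteq T$, and *normalized* if $v(\emptyset)=0$ and $v([d])=1$. We regard $\Delta_jv(S)=v(S\cup j)-v(S\setminus j)$ as a game on $[d]$. Scores $(\mathcal E_T)_{|T|\le\ell}$ define the *surrogate* $S\mapsto\sum_{T\subseteq S}\mathcal E_T$, a game of order at most $\ell$.

The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The constants $C_\ell,c_\ell$ depend only on $\ell$. No constant depends on $d$.

### 2.2 Definitions

Give the features independent arrival times $t_i$, uniform on $(0,1)$, and let $X_p=\{i:t_i\le p\}$.

**Definition 1.** (Insertion curve) The insertion curve of $v$ is the random function $p\mapsto v(X_p)$. Its jumps are the marginal contributions $D_j=\Delta_jv(X_{t_j})$. Its length, root mean square length and modulus of continuity are
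$$\mathrm{Len}=\sum_j|D_j|,\qquad V(v)=(\mathbb E\,\mathrm{Len}^2)^{1/2},\qquad \omega(v,\delta)=\frac1\delta\iint_{|p-\tilde p|\le\delta}\mathbb E\big(v(X_p)-v(X_{\tilde p})\big)^2dp\,d\tilde p .$$

The Shapley value of $j$ is $\mathbb ED_j$. A normalized monotone game has $V(v)=1$. The pairs with $|p-\tilde p|\le\delta$ that straddle a given jump have area at most $\delta^2$. Hence
$$\omega(v,\delta)\le\delta V(v)^2,\qquad\text{and}\qquad\omega(v,\delta)\le\delta\,\mathbb E\,\mathrm{Len}\ \text{ if }0\le v\le1.\tag{1}$$

**Definition 2.** (Error) The error of a surrogate $g$ is $\|v-g\|^2$, where
$$\|v\|^2=\mathbb E\int_0^1v(X_p)^2dp=\frac1{d+1}\sum_{S\subseteq[d]}\binom d{|S|}^{-1}v(S)^2 .$$
We write $Q_\ell v$ for the game of order at most $\ell$ with least error, and $\mathrm{Opt}_\ell(v)=\|v-Q_\ell v\|^2$.

Thus the error is the mean squared gap between the insertion curves of the model and the surrogate. We write $\|\cdot\|_r$ for the $L^r$ norm under the same distribution.

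## 3 Background: The Faithful Shapley Interaction Index

For $0<|S|<d$, the Shapley kernel is $\mu(S)=\int_0^1p^{|S|-1}(1-p)^{d-|S|-1}dp$. For $\ell\ge1$, the Faith-Shap surrogate $P_\ell v$ minimizes
$$\sum_{0<|S|<d}\mu(S)\big(v(S)-g(S)\big)^2$$
over games $g$ of order at most $\ell$ that agree with $v$ at $\emptyset$ and $[d]$ [28]. Its coefficients are the Faith-Shap scores $\mathcal E_S(v,\ell)$. We set $\mathrm{Err}_\ell(v)=\|v-P_\ell v\|^2$.

**Choice of error.** The regression objective is itself a weak measure of accuracy. The kernel gives size $s$ total weight $1/s+1/(d-s)$. After normalization, all sizes between $0.01d$ and $0.99d$ together receive weight $O(1/\log d)$. Definition 2 weights sizes equally, as do permutation sampling and leverage score sampling [21]. Faith-Shap does not minimize this error, so nothing in its definition bounds $\mathrm{Err}_\ell$.

## 4 Faithfulness of Faith-Shap

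We first compare Faith-Shap with the best possible explanation, assuming only that the model's output is bounded.

**Theorem 3.** (Every bounded model) If $0\le v\le1$, then for all $\ell,L\ge1$,
$$\mathrm{Err}_\ell(v)\le C\Big(\sqrt{\mathrm{Opt}_{\lceil\ell/2\rceil}(v)}+\frac1\ell\Big),\qquad\qquad\sum_{\ell=1}^L\big(\mathrm{Err}_\ell(v)-\mathrm{Opt}_\ell(v)\big)\le C\log(L+1).$$

The first bound holds at every order. By the second, Faith-Shap is within $O(\log L/L)$ of the best explanation at most orders $\ell\le L$, even though the competitor need not satisfy any axiom.

Our main quantitative result bounds the error by the length of the insertion curve.

**Theorem 4.** (Optimal rate) For every game $v$ and every $\ell\ge1$,
$$\mathrm{Err}_\ell(v)\le\frac{C\,V(v)^2}{\ell}.$$
In particular, every normalized monotone game has $\mathrm{Err}_\ell(v)\le C/\ell$. Conversely, the majority game on sufficiently many players has $\mathrm{Opt}_\ell(v)\ge c/\ell$.

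### 4.1 Characterization of Models with Faithful Explanations

**Theorem 5.** Every game satisfies $\mathrm{Opt}_\ell(v)\le C\omega(v,1/\ell)$. If $0\le v\le1$, then also $\omega(v,\delta)\le16\,\mathrm{Opt}_\ell(v)+C\ell^4\delta$. Consequently, for any class of games with values in $[0,1]$, on any numbers of features, the following are equivalent:

1. $\sup_v\mathrm{Opt}_\ell(v)\to0$ as $\ell\to\infty$.
2. $\sup_v\mathrm{Err}_\ell(v)\to0$ as $\ell\to\infty$.
3. $\sup_v\omega(v,\delta)\to0$ as $\delta\to0$.

The modulus is an average over pairs of nested coalitions, so $O(\varepsilon^{-2})$ evaluations of a bounded model estimate it to within $\varepsilon$. A sufficient order can therefore be chosen before any score is computed.

## 5 Contrasting Faith-Shap with Other Interaction Indices

The axioms alone do not give these guarantees. The Shapley Taylor index [25] and the $n$-Shapley values [2] satisfy the same four axioms as Faith-Shap. As in [28], we read every index as a surrogate.

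**Proposition 6.** Fix $\ell\ge2$ and let $d$ be large and odd. On the game $\mathbf 1[S\ne\emptyset]$, the order-$\ell$ Shapley Taylor, Shapley interaction and $n$-Shapley surrogates have error at least $c_\ell d^{2\ell-2}$. On the majority game, the Banzhaf interaction and Faith-Banzhaf surrogates have error at least $c_\ell d$.

Both games are normalized and monotone, so Faith-Shap has error $O(1/\ell)$ on them.

### 5.1 Examples

The following models need not be monotone. In both cases, absent features may be set to a baseline or averaged over baselines.

**Example 1:** Let $v$ be an average of decision trees of depth $h\ge1$ with values in $[0,1]$. Then $\sum_j|\Delta_jv|\le h$ everywhere, so $\omega(v,\delta)\le h\delta$ by (1). Theorems 3 and 5 give $\mathrm{Err}_\ell(v)\lesssim\sqrt{h/\ell}$. The same bound holds for any $v$ with values in $[0,1]$ and $\mathbb E\,\mathrm{Len}\le h$, whatever its order.

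**Example 2:** Let $v(S)=\varphi(\sum_{i\in S}w_i)$, with $\varphi:\mathbb R\to[0,1]$ monotone and weights of any sign and size. We adapt an argument of Peres [23]. Each $\Delta_jv$ has constant sign, so Bessel's inequality gives $\sum_j\mathbb E|\Delta_jv(X_p)|\le\sqrt{d/(p(1-p))}$. Hence $\mathbb E\,\mathrm{Len}\le\pi\sqrt d$.

The groups of features arriving in consecutive intervals of length $h$ are exchangeable, and they play a game of the same form with at most $1/h$ players. So the absolute increments over such a grid have expected sum at most $\pi h^{-1/2}$. Averaging over shifts of the grid and over $h\le\delta$ gives $\omega(v,\delta)\le2\pi\sqrt\delta$. Since $\omega$ is convex in $v$, every convex combination of such units has $\mathrm{Err}_\ell\lesssim\ell^{-1/4}$, for any width and any first-layer weights.

## 6 Sparsity and Computation of Faith-Shap

An order-$\ell$ explanation has about $d^\ell$ scores. We now show that few of them matter individually. To *pool* the features outside a set $H$, replace each $\mathcal E_S$ by the average of $\mathcal E_T$ over all $T$ with $T\cap H=S\cap H$ and $|T|=|S|$. Pooling preserves efficiency and leaves at most $(|H|+2)^\ell$ distinct scores.

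**Theorem 7.** (Sparsity) Let $v$ be any game.

(a) The $k$-th largest of the numbers $|\mathcal E_S(v,\ell)|$, $S\neq\emptyset$, is at most
$$C_\ell\,V(v)\,k^{-\frac{\ell+1}{2\ell}}(\log 2k)^{\frac{\ell-1}2}.$$

(b) For each $\ell\ge2$ and infinitely many $k$, some normalized monotone game has $k$ scores of absolute value at least $c_\ell k^{-\frac{\ell+1}{2\ell}}(\log k)^{-\ell/2}$.

(c) For $0<\varepsilon<1$, there are $\ell=O(1/\varepsilon)$ and $M=2^{O(1/\varepsilon)}$ such that pooling all but the $M$ features with largest $\mathbb E|D_j|$ gives a surrogate with error at most $\varepsilon V(v)^2$.

For monotone games, the features kept in (c) are those with the largest Shapley values.

**Theorem 8.** (Query complexity) Fix $\ell\ge2$, let $\varepsilon\le c_\ell$ and let $d\ge\varepsilon^{-3}$. Consider adaptive randomized algorithms that, for every normalized monotone game, return the whole vector $\mathcal E(v,\ell)$ to Euclidean error $\varepsilon$ with probability at least $2/3$. The optimal worst-case number of evaluations is
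$$\widetilde\Theta\big(\varepsilon^{-2}\log d+\varepsilon^{-2\ell}\big),$$
where the tilde hides powers of $\log(1/\varepsilon)$ and constants depending on $\ell$. The upper bound holds for all $d$.

## 7 Algebraic Properties of Faith-Shap

Let $v_S(p)$ be the mixed partial derivative, in the variables of $S$, of the multilinear extension of $v$ [22] at $(p,\dots,p)$. Thus $v_\emptyset(p)=\mathbb Ev(X_p)$, and $v_S(0)$ is the Möbius coefficient of $S$.

For $s\ge1$, let $\Pi^s_k$ be the orthogonal projection onto polynomials of degree at most $k$ for the weight $(p(1-p))^{s-1}$ on $[0,1]$. It is zero when $k<0$. Put $\Pi^0_kf(p)=f(0)+\int_0^p\Pi^1_{k-1}f'$. Let $K_{\ell,s}$ be the polynomial of degree at most $\ell-s$ that represents evaluation at $0$ on the range of $\Pi^s_{\ell-s}$.

**Proposition 9.** Write $s=|S|$. For every game,
$$(P_\ell v)_S=\Pi^s_{\ell-s}v_S,\qquad(Q_\ell v)_S=\Pi^{s+1}_{\ell-s}v_S,\qquad\Delta_jP_\ell v=Q_{\ell-1}\Delta_jv.\tag{2}$$
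Moreover, for $1\le s\le\ell$ and any $j\in S$,
$$\mathcal E_S(v,\ell)=\int_0^1K_{\ell,s}(p)\,v_S(p)\,(p(1-p))^{s-1}dp=\mathbb E\Big[D_j\,K_{\ell,s}(t_j)\prod_{i\in S\setminus j}\big(\mathbf 1[t_i<t_j]-t_j\big)\Big].\tag{3}$$

The Shapley value is the best constant approximation to a feature's marginal contribution. By the last identity in (2), Faith-Shap gives the best approximation of order $\ell-1$, for all features at once. Together with $\mathcal E_\emptyset=v(\emptyset)$, this property determines the index.

## 8 Related Work

**Feature interactions in XAI:** Estimators of Shapley values and interactions include [8, 16, 9, 17, 27], and [29] studies exact computation for games of bounded order. These works bound the error in estimating an index, whereas Theorems 3–5 bound the error of the explanation itself. SPEX and ProxySPEX [14, 4] exploit observed sparsity. Ren et al. [24] bound the number of large Möbius coefficients. They assume bounded order and conditions on the mean output, and their bound depends on $d$ and on a cancellation ratio. Pivot sampling, which we use for Theorem 8, goes back to Mann and Shapley [20].

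**Analysis of Boolean functions:** For uniform coalitions, noise stability characterizes low-degree approximability [1, 15], and monotone functions are approximated at degree $O(\sqrt d)$ [3]. Theorem 5 is an analogue for random orderings, where one polynomial must serve all $p$. Our proof of Theorem 7 applies hypercontractivity to discrete derivatives, following [12, 7]. Part (c) is close in spirit to Friedgut's junta theorem [7] and to the theorem of Kalai and Lifshitz [13] that small Shapley values force a sharp threshold. The exponent in part (a) matches the Bohnenblust–Hille inequality for bounded low-degree functions, which gives logarithmic sample bounds for that class [6]. Our games have unrestricted degree.

**Analytic tools:** The smoothing argument for Theorem 5 follows the $K$-functional method [5]. Lemma 11 uses the forward and backward martingale decomposition of Lyons and Zheng [19]. The same family of Jacobi polynomials appears, for a different purpose, in the analysis of priority games in [18].

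## 9 Conclusion

Faith-Shap is accurate on every class of bounded models that has accurate low-order explanations. On monotone games it attains the best possible rate, its scores follow a power law, and its query cost is logarithmic in the number of features. These guarantees average over coalition sizes and do not control any single size. We have not optimized the constants. We leave open whether the square root in Theorem 3 and the logarithm in Theorem 7(a) are necessary.

## Appendix A: Organization

Appendix B sets up notation and proves three auxiliary lemmas. Appendix C proves the propositions and Appendix D the theorems. The proof of Theorem 4 uses the first inequality of Theorem 5, which depends only on Proposition 9.

## Appendix B: Auxiliary Theoretical Results

### B.1 Extra Notations

Write $s=|S|$, $\sigma=\sqrt{p(1-p)}$, $p=\sin^2(\theta/2)$ and $u=\log\frac p{1-p}$. Then $\sigma=\frac12\sin\theta$ and $dp=\sigma\,d\theta=\sigma^2du$. Primes denote $d/dp$ and dots denote $d/d\theta$. With $x_i=\mathbf 1[t_i\le p]$, Taylor's formula gives
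$$v(X_p)=\sum_Sv_S(p)\prod_{i\in S}(x_i-p)=\sum_S\hat v_S(p)\chi_S(p),\qquad\hat v_S=\sigma^sv_S,\quad\chi_S=\prod_{i\in S}\frac{x_i-p}\sigma .$$
By independence,
$$\mathbb E\,\chi_S(p)\chi_T(\tilde p)=\mathbf 1[S=T]\,e^{-s|u-\tilde u|/2}.\tag{4}$$
Hence the vector $\hat v=(\hat v_S)_S$ satisfies $|\hat v(p)|^2=\mathbb Ev(X_p)^2$ and $\|v\|^2=\int|\hat v|^2dp$. If $v$ has order at most $\ell$, then $\deg v_S\le\ell-s$.

For $n\ge m\ge0$, let $Y_n^m$ be $\sigma^m$ times the orthonormal polynomial of degree $n-m$ for the weight $\sigma^{2m}dp$, with positive leading coefficient. These are normalized associated Legendre functions, and $(Y_n^m)_{n\ge m}$ is an orthonormal basis of $L^2(dp)$. We use the following classical facts [26, 30]:
$$-(\sigma^2Y')'+\frac{m^2}{4\sigma^2}Y=n(n+1)Y\qquad(Y=Y_n^m),\tag{5}$$
$$(Y_n^m)^2\le2n+1,\qquad\sin\theta\,(Y_n^0)^2\le2,\qquad\int_0^1\frac{(Y_n^m)^2}{\sigma^2}dp=\frac{2(2n+1)}m\quad(m\ge1).\tag{6}$$
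For $m<n$ and $\kappa=\sqrt{(n-m)(n+m+1)}$,
$$\dot Y_n^m=\kappa Y_n^{m+1}+m\cot\theta\,Y_n^m,\qquad\dot Y_n^{m+1}=-\kappa Y_n^m-(m+1)\cot\theta\,Y_n^{m+1}.\tag{7}$$

### B.2 Three Lemmas

The first lemma is a known non-concentration bound for spherical harmonics. We include a proof.

**Lemma 10.** For all $n\ge m\ge0$ and $\tau>0$, $\int_{\sigma\le\tau}(Y_n^m)^2dp\lesssim\tau$.

*Proof.* Put $w=\sqrt{\sin\theta}\,Y_n^m$, so that $(Y_n^m)^2dp=w^2d\theta/2$. The case $m=0$ follows from (6). Let $m\ge1$ and $\nu=n+\frac12$. If $\tau\le m/\nu$, then (6) bounds the integral by $4\nu\tau^2/m\le4\tau$. The claim is trivial for $\tau\ge1/4$. So it suffices to assume $m/\nu\le1/4$ and show that $w^2\lesssim1$ on $I=\{\theta:\sigma\ge m/\nu\}\supseteq[\pi/6,5\pi/6]$.

By (5), $\ddot w+\Lambda w=0$ with $\Lambda=\nu^2-(m^2-\frac14)/\sin^2\theta$. On $I$, the function $\Lambda$ is unimodal with values in $[3\nu^2/4,\nu^2]$. The energy $G=\dot w^2+\Lambda w^2$ satisfies $\dot G=\dot\Lambda w^2$. Thus $|\dot G|/G\le|\dot\Lambda|/\Lambda$, and $G$ varies by a bounded factor on $I$. Integration by parts gives $\int_0^\pi\dot w^2=\int_0^\pi\Lambda w^2\le2\nu^2$, so $\int_IG\le4\nu^2$. Therefore $w^2\le G/\Lambda\lesssim1$ on $I$. ∎

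**Lemma 11.** Let $f_S,b_S$ be deterministic, locally bounded complex functions on $(0,\pi)$, for $S\ne\emptyset$. With pathwise Stieltjes integrals,
$$\mathbb E\sup_{0<\theta_1<\theta_2<\pi}\Big|\sum_S\int_{\theta_1}^{\theta_2}\big(f_S\,d\chi_S+b_S\chi_S\,d\theta\big)\Big|^2\lesssim\sum_S\int_0^1\Big(\frac{s|f_S|^2}{\sigma^2}+\frac{|b_S|^2}s\Big)dp .$$

*Proof.* The process $e^{su/2}\chi_S=\prod_{i\in S}\frac{x_i-p}{1-p}$ is a martingale, and $e^{-su/2}\chi_S=\prod_{i\in S}\frac{x_i-p}p$ is a martingale in reversed time. So $dU_S^\pm=d\chi_S\pm\frac s2\chi_S\,du$ are forward and backward martingale increments, respectively. By (4), for either sign the covariance of $dU^\pm_S$ and $dU^\pm_T$ is $\mathbf 1[S=T]\,s\,du$. Now write
$$f_S\,d\chi_S+b_S\chi_S\,d\theta=\Big(\frac{f_S}2+\frac{\sigma b_S}s\Big)dU_S^++\Big(\frac{f_S}2-\frac{\sigma b_S}s\Big)dU_S^- .$$
Apply Doob's $L^2$ inequality to each of the two sums on a compact interval, and let the interval increase to $(0,\pi)$. ∎

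We also use Bonami's inequality in the following form. If $F$ is multilinear of degree at most $k$ with coefficient vector $a$, and the $z_i\in[-1,1]$ are independent and centered, then
$$(\mathbb E|F(z)|^r)^{1/r}\le r^{k/2}|a|\qquad(r\ge2).\tag{8}$$
This follows from the usual statement for random signs by Jensen's inequality, because each $z_i$ is a conditional expectation of a uniform sign.

**Lemma 12.** If $g$ has order at most $\ell-1$, then $\sum_S\sup_pg_S(p)^2\le C^\ell\|g\|^2$, and $\|g\|_r\le C^\ell r^{(\ell-1)/2}\|g\|$ for $r\ge2$.

*Proof.* A polynomial $f$ of degree at most $\ell$ satisfies $\sup_{[0,1]}f^2\le C^\ell\int_{1/4}^{3/4}f^2$. To see this, expand $f$ in the Legendre polynomials of $[1/4,3/4]$, the $n$-th of which is at most $4^n$ in absolute value on $[0,1]$. On $[1/4,3/4]$ we have $\sigma^{2s}\ge(3/16)^\ell$ for $s\le\ell$, which gives the first claim. For the second, apply (8) with $z_i=x_i-p$ at each $p$. ∎

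## Appendix C: Proof of Propositions

### C.1 Proof of Proposition 9

A family of polynomials $(f_S)$ equals $(g_S)$ for some game $g$ if and only if
$$f_S'=\sum_{j\notin S}f_{S\cup j}\quad\text{for all }S.\tag{9}$$
Indeed, (9) says that for fixed $x$ the sum $\sum_Sf_S(p)\prod_{i\in S}(x_i-p)$ does not depend on $p$.

Next, $(\Pi^s_kf)'=\Pi^{s+1}_{k-1}f'$. For $s=0$ this is the definition. For $s\ge1$ and $\deg h\le k-1$, the function $(\sigma^{2s}h)'$ is $\sigma^{2s-2}$ times a polynomial of degree at most $k$. Integrating by parts gives $\int(f-\Pi^s_kf)'h\,\sigma^{2s}dp=0$, as required.

It follows that both families $\Pi^s_{\ell-s}v_S$ and $\Pi^{s+1}_{\ell-s}v_S$ satisfy (9). They vanish for $s>\ell$, so they define games of order at most $\ell$. The second minimizes every term of $\|v-g\|^2=\sum_S\int(v_S-g_S)^2\sigma^{2s}dp$, so it is $Q_\ell v$.

Let $g$ be the first game. It agrees with $v$ at $\emptyset$ and $[d]$, because $\Pi^1_{\ell-1}$ preserves integrals. If $w$ has order at most $\ell$ and vanishes at $\emptyset$ and $[d]$, then
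$$\sum_{0<|T|<d}\mu(T)(v-g)(T)\,w(T)=\sum_S\int(v_S-g_S)\,w_S\,\sigma^{2s-2}dp .$$
The terms with $s\ge1$ vanish by the definition of $\Pi^s_{\ell-s}$. For $S=\emptyset$, write $w_\emptyset/\sigma^2=h'$ with $\deg h\le\ell-1$. That term equals $-\int(v_\emptyset'-\Pi^1_{\ell-1}v_\emptyset')h\,dp=0$. These are the normal equations, so $g=P_\ell v$.

The third identity in (2) follows from $(\Delta_jv)_T=v_{T\cup j}$ for $j\notin T$. The first equality in (3) is $\mathcal E_S=(P_\ell v)_S(0)$. For the second, condition on $t_j=p$ and use (4). ∎

### C.2 Proof of Proposition 6

Let $g$ be the surrogate. Then $g_\emptyset(p)=\sum_S\mathcal E_Sp^{s}$ has degree at most $\ell$. By equivalence of norms, $\|g\|^2\ge\int g_\emptyset^2\,dp\ge c_\ell\,g_\emptyset^{(k)}(p)^2$ for all $k\le\ell$ and $p\in[0,1]$. Since $\|v\|\le1$, it suffices to find a large derivative. By (9), $v_\emptyset^{(k)}=k!\sum_{s=k}v_S$.

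For the first game, $v_\emptyset=1-(1-p)^d$. The Shapley Taylor scores below the top order are $v_S(0)$, so $g_\emptyset^{(\ell-1)}(0)=v_\emptyset^{(\ell-1)}(0)$. This has absolute value at least $c_\ell d^{\ell-1}$. The top-order Shapley interaction and $n$-Shapley scores are $\int v_S\,dp$ [10, 2]. For these, $g_\emptyset^{(\ell)}=\int v_\emptyset^{(\ell)}dp=-v_\emptyset^{(\ell-1)}(0)$.

For majority, the Banzhaf values sum to $v_\emptyset'(1/2)\ge c\sqrt d$. This equals $g_\emptyset'(0)$ for the Banzhaf interaction index. It equals $g'_\emptyset(1/2)$ for Faith-Banzhaf, which truncates the orthogonal expansion at $p=1/2$. ∎

## Appendix D: Proof of Theorems

### D.1 A Common Reduction

Subtract from $v$ the game $v(\emptyset)+(v([d])-v(\emptyset))|S|/d$. This changes neither $\mathrm{Err}_\ell$ nor $\mathrm{Opt}_\ell$ for $\ell\ge1$. It at most doubles $V$, and it takes values in $[0,1]$ to values in $[-1,1]$. For the upper bounds in Theorems 3 and 4 we may thus assume $v(\emptyset)=v([d])=0$.

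Then $\hat v$ lies in the Hilbert space of families $f=(f_S)$ with inner product $\langle f,h\rangle_*=\sum_S\int f_Sh_S\,\sigma^{-2}dp$. Put
$$Z_{n,s}=Y_{n-1}^{|s-1|},\qquad\text{for }n\ge s\ge1,\ \text{ or }s=0\text{ and }n\ge2.$$
The functions $\sigma Z_{n,s}$ form an orthonormal basis in coordinate $S$. Let $\mathcal W_N$ be the span, over all coordinates, of those with $n\le N$. It consists of the families in which each $f_S/\sigma^s$ is a polynomial of degree at most $N-s$ and $f_\emptyset(0)=f_\emptyset(1)=0$. In particular:

$(*)$ If $g$ has order at most $j$, and $\psi$ is a polynomial of degree at most $k$ vanishing at $0$ and $1$, then $\psi\hat g\in\mathcal W_{j+k}$.

By Appendix C.1, $\widehat{P_\ell v}$ is the orthogonal projection of $\hat v$ onto $\mathcal W_\ell$. Denote the coefficients of $\hat v$ and their energy at degree $n$ by
$$\beta_{n,S}=\int_0^1\hat v_SZ_{n,s}\frac{dp}\sigma,\qquad e_n=\sum_S\beta_{n,S}^2 .$$

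**Lemma 13.** $\mathrm{Err}_\ell(v)\le\mathrm{Opt}_\ell(v)+\frac14(e_{\ell+1}+e_{\ell+2})$.

*Proof.* Let $r=v-P_\ell v$ and $w=Q_\ell r$, so that $\mathrm{Err}_\ell=\mathrm{Opt}_\ell+\|w\|^2$. We have $\|w\|^2=\langle\hat r,\sigma^2\hat w\rangle_*$. Here $\sigma^2\hat w\in\mathcal W_{\ell+2}$ by $(*)$, and $\|\sigma^2\hat w\|_*\le\|w\|/2$. The projection of $\hat r$ onto $\mathcal W_{\ell+2}$ has squared norm $e_{\ell+1}+e_{\ell+2}$. Apply Cauchy–Schwarz. ∎

### D.2 Proof of Theorem 3

We have $|\hat v(p)|\le1$ for all $p$.

**First inequality.** Let $n>\ell$. Choose a unit vector $a$ such that $\sqrt{e_n}=\langle\hat v,h\rangle_*$ with $h_S=a_S\sigma Z_{n,s}$, and put $z=|h|/\sigma$. By Lemma 10, $\int_{\sigma\le\tau}z^2dp\lesssim\tau$.

For an integer $1\le k\le\lfloor\ell/4\rfloor+1$, let $\psi=\big(\frac{\sin k\theta}{k\sin\theta}\big)^2$. This is a polynomial in $p$ of degree $2k-2$ that equals $1$ at both endpoints, and
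$$0\le\psi\le\min\{1,(k\sigma)^{-2}\},\qquad1-\psi\lesssim\min\{1,(k\sigma)^2\}.$$
Let $g=Q_{\lceil\ell/2\rceil}v$. By $(*)$, $(1-\psi)\hat g$ lies in $\mathcal W_\ell$ and is orthogonal to $h$. Therefore
$$\sqrt{e_n}=\langle\psi\hat v,h\rangle_*+\langle(1-\psi)(\hat v-\hat g),h\rangle_*\le\int\frac{\psi z}\sigma dp+\|v-g\|\Big(\int\frac{(1-\psi)^2z^2}{\sigma^2}dp\Big)^{1/2}.$$
Split both integrals over the dyadic shells $\tau/2<\sigma\le\tau$, each of measure at most $4\tau^2$. By Cauchy–Schwarz on each shell, the first integral is $\lesssim\sum_\tau\tau^{1/2}\min\{1,(k\tau)^{-2}\}\lesssim k^{-1/2}$. The second is $\lesssim\sum_\tau\tau^{-1}\min\{1,(k\tau)^4\}\lesssim k$. Hence
$$e_n\lesssim1/k+k\,\mathrm{Opt}_{\lceil\ell/2\rceil}.$$
Take $k=\min\{\lfloor\ell/4\rfloor+1,\lceil\mathrm{Opt}_{\lceil\ell/2\rceil}^{-1/2}\rceil\}$ and apply Lemma 13, noting that $\mathrm{Opt}_\ell\le\mathrm{Opt}_{\lceil\ell/2\rceil}\le1$.

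**Second inequality.** Let $N=L+2$. Choose a unit $h\in\mathcal W_N$ with $\sum_{n\le N}e_n=\langle\hat v,h\rangle_*^2$, and put $z=|h|/\sigma$. Then $\int z^2dp=1$, and (6) gives $z^2\le\sum_{n\le N}(2n-1)=N^2$. So
$$|\langle\hat v,h\rangle_*|\le\int\frac z\sigma dp\le N\int_{\sigma\le1/N}\frac{dp}\sigma+\Big(\int_{\sigma>1/N}\frac{dp}{\sigma^2}\Big)^{1/2}\lesssim\sqrt{\log N}.$$
Now sum Lemma 13 over $\ell\le L$. ∎

### D.3 Proof of Theorem 4

**Upper bound.** Write $V=V(v)$. Theorem 5 and (1) give $\mathrm{Opt}_\ell\lesssim V^2/\ell$. By Lemma 13, it remains to prove $e_n\lesssim V^2/n$ for $n\ge2$. We split the sum defining $e_n$ into three parts.

**(1) $s=0$.** By (7), $Y^1_{n-1}/\sigma=(Y^0_{n-1})'/\sqrt{n(n-1)}$. Also $\int|v_\emptyset'|dp\le\mathbb E\,\mathrm{Len}\le V$. Integration by parts and (6) give
$$\beta_{n,\emptyset}^2\le\frac{2n-1}{n(n-1)}V^2\le\frac{3V^2}n .$$

**(2) $s>n/2$.** By Bessel's inequality, these terms contribute at most
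$$\frac2n\sum_Ss\int\frac{\hat v_S^2}{\sigma^2}dp=\frac2n\sum_j\|\Delta_jv\|^2=\frac2n\,\mathbb E\sum_jD_j^2\le\frac{2V^2}n .$$

**(3) $1\le s\le n/2$.** Let $a$ be a real unit vector indexed by these sets, and define the process
$$A(\theta)=\int_0^\theta\sum_Sa_SZ_{n,s}\chi_S\,d\theta .$$
The insertion curve starts and ends at $0$. If $\theta_j$ is the angle of $t_j$, summation by parts gives
$$\sum_Sa_S\beta_{n,S}=\mathbb E\int_0^\pi v(X_p)\,dA=-\mathbb E\sum_jD_jA(\theta_j)\le V\,(\mathbb E\sup A^2)^{1/2}.$$
It therefore suffices to show that $\mathbb E\sup A^2\lesssim1/n$.

Abbreviate $Z_s=Y_{n-1}^{s-1}$, $y_s=Y_{n-1}^s$ and $\kappa_s=\sqrt{(n-s)(n+s-1)}$. Then $n/2\le n-s\le\kappa_s\le n$, and (7) reads
$$\dot y_s=-\kappa_sZ_s-s\cot\theta\,y_s,\qquad\dot Z_s=\kappa_sy_s+(s-1)\cot\theta\,Z_s.\tag{10}$$
Let $B=\sum_Sa_Sy_s\chi_S/\kappa_s$. Almost surely, every $\chi_S$ with $s\ge1$ tends to $0$ as $\theta\to0$, so $B$ does too. By (10),
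$$d(A+B)=\sum_S\frac{a_S}{\kappa_s}\big(y_s\,d\chi_S-s\cot\theta\,y_s\chi_S\,d\theta\big).$$
Since $s\int y_s^2\sigma^{-2}dp\le4n$ by (6), Lemma 11 gives $\mathbb E\sup(A+B)^2\lesssim1/n$.

The process $B$ oscillates at a frequency close to $n$. To bound it, we pair $y_s$ with $Z_s$ and factor out this oscillation. Put
$$W_s=y_s+\mathrm iZ_s\ \ (s\ge2),\qquad W_1=y_1+\mathrm i\min\{1,n\sigma\}Z_1,\qquad R_s=\dot W_s-\mathrm inW_s .$$
We claim that
$$\int_0^1\Big(\frac{s|W_s|^2}{\sigma^2}+\frac{|R_s|^2}s\Big)dp\lesssim n.\tag{11}$$
For $s\ge2$, (6) bounds the first term. By (10),
$$R_s=\mathrm i(\kappa_s-n)W_s-s\cot\theta\,y_s+\mathrm i(s-1)\cot\theta\,Z_s .$$
So $|R_s|\lesssim s|W_s|/\sigma$, which bounds the second term.

For $s=1$, Lemma 10 on dyadic shells gives $\int\min\{1,n\sigma\}^2Z_1^2\sigma^{-2}dp\lesssim n$. With (6), this bounds the first term. By (10),
$$|R_1|\lesssim|W_1|/\sigma+n(|y_1|+|Z_1|)\,\mathbf 1[\sigma\le1/n],$$
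and Lemma 10 completes the proof of (11).

Now let $\Phi=e^{-\mathrm in\theta}\sum_Sa_SW_s\chi_S/\kappa_s$. It starts at $0$, and
$$d\Phi=e^{-\mathrm in\theta}\sum_S\frac{a_S}{\kappa_s}\big(W_s\,d\chi_S+R_s\chi_S\,d\theta\big).$$
Lemma 11 and (11) give $\mathbb E\sup|\Phi|^2\lesssim1/n$. Since $B=\mathrm{Re}(e^{\mathrm in\theta}\Phi)$, the same bound holds for $B$, and hence for $A$.

**Lower bound.** $\mathrm{Opt}_\ell(v)$ is at least the squared $L^2(dp)$ distance from $v_\emptyset$ to the polynomials of degree at most $\ell$. For majority, $v_\emptyset\to\mathbf 1[p>1/2]$ in $L^2$ as $d\to\infty$. Let $L_n$ be the Legendre polynomials on $[-1,1]$. For odd $n$, the coefficient of this step function on $Y_n^0$ is
$$\frac{L_{n-1}(0)-L_{n+1}(0)}{2\sqrt{2n+1}} .$$
Its absolute value is at least $c/n$, because $L_{2k}(0)=(-1)^k\binom{2k}k4^{-k}$. Summing the squares over odd $n>\ell$ gives at least $c/\ell$. ∎

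### D.4 Proof of Theorem 5

**First inequality.** Let $\delta=1/(4\ell)$, so that $\omega(v,\delta)\le4\omega(v,1/\ell)$. Fix $S$, and write $f=\hat v_S$ and $\rho=e^{-s|u-\tilde u|/2}$. By (4), $\omega(v,\delta)=\sum_S\omega_S$, where
$$\omega_S=\frac1\delta\iint_{|p-\tilde p|\le\delta}\Big[\rho\big(f(p)-f(\tilde p)\big)^2+(1-\rho)\big(f(p)^2+f(\tilde p)^2\big)\Big]dp\,d\tilde p .$$
By (2), it suffices to show that the squared distance from $f$ to $\mathrm{span}\{Y_n^s:s\le n\le\ell\}$ is $\lesssim\omega_S$.

Put $p_*=\min\{p,1-p\}$ and $\gamma=\min\{1,s\delta/p_*\}$. If $p\le1/2$ and $\delta/2\le\tilde p-p\le\delta$, then $\tilde u-u\ge\log(1+\delta/(2p))$, and so $1-\rho\ge c\gamma(p)$. The case $p\ge1/2$ is symmetric. The integrand of $\omega_S$ is also at least $\frac12(f(p)-f(\tilde p))^2$. Hence
$$\int\gamma f^2dp\lesssim\omega_S,\qquad\frac1\delta\iint_{|p-\tilde p|\le\delta}\big(f(p)-f(\tilde p)\big)^2dp\,d\tilde p\le2\omega_S.\tag{12}$$

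Let $\bar f(p)$ be the average of $f$ over $[a,a+\delta]$, where $a=(1-\delta)p$. This interval contains $p$ and lies in $[0,1]$. We have $|\bar f'(p)|\le|f(a+\delta)-f(a)|/\delta$. Comparing $f(p)$, $f(a)$ and $f(a+\delta)$ with the values of $f$ inside the interval, (12) gives
$$\int(f-\bar f)^2dp+\delta^2\int(\bar f')^2dp+\int\gamma\bar f^2dp\lesssim\omega_S .$$

Let $\zeta=1$ if $s=0$. Otherwise let $\zeta$ be $p_*/(s\delta)-1$, clipped to $[0,1]$. Then $|\zeta'|\le1/\delta$, and $\gamma\ge1/2$ wherever $\zeta\ne1$. Wherever $\zeta\neq0$ we have $s\delta\le p_*\le1/2$, so $s^2/\sigma^2\le2s^2/p_*\le\gamma/\delta^2$. Thus $F=\zeta\bar f$ satisfies
$$\int(f-F)^2dp\lesssim\omega_S,\qquad\mathcal D(F):=\int\Big(\sigma^2(F')^2+\frac{s^2F^2}{4\sigma^2}\Big)dp\lesssim\frac{\omega_S}{\delta^2}.$$
By (5) and Bessel's inequality for the form $\mathcal D$,
$$\sum_nn(n+1)\Big(\int FY_n^s\,dp\Big)^2\le\mathcal D(F).$$
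The part of $F$ with $n>\ell$ therefore has squared norm at most $\mathcal D(F)/\ell^2\lesssim\omega_S$, as required.

**Second inequality.** Let $g=Q_\ell v$, so that $\|g\|\le1$. The nonnegative polynomial $\mathbb Eg(X_p)^2$ has degree at most $2\ell$ and integral at most $1$. By Markov's inequality for polynomials, it is at most $C\ell^2$.

On the triangle $p\le\tilde p$, the function $\mathbb E(g(X_p)-g(X_{\tilde p}))^2$ is thus a polynomial of degree at most $2\ell$ that is bounded by $C\ell^2$ and vanishes on the diagonal. Apply Markov's inequality in $\tilde p\in[p,1]$ if $p\le1/2$, and in $p\in[0,\tilde p]$ otherwise. This bounds the function by $C\ell^4(\tilde p-p)$, so $\omega(g,\delta)\lesssim\ell^4\delta$. Finally, $\omega(v-g,\delta)\le8\|v-g\|^2$ and $\omega(v,\delta)\le2\omega(v-g,\delta)+2\omega(g,\delta)$.

**Equivalence.** The two inequalities show that statements 1 and 3 are equivalent. Theorem 3 and $\mathrm{Opt}_\ell\le\mathrm{Err}_\ell$ show that 1 and 2 are equivalent. ∎

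### D.5 Proof of Theorem 7

Scale $v$ so that $V=1$. Put $\alpha_j=\mathbb E|D_j|=\|\Delta_jv\|_1$ and $b_j=\|\Delta_jv\|$. Then $\sum_j\alpha_j\le1$ and $\sum_jb_j^2\le1$.

By (2), $g=\Delta_jP_\ell v$ is an orthogonal projection of $\Delta_jv$. For $r\ge2$, Hölder's inequality and Lemma 12 give
$$\|g\|^2\le\|\Delta_jv\|_{r/(r-1)}\|g\|_r\le\alpha_j^{1-2/r}b_j^{2/r}\,C^\ell r^{(\ell-1)/2}\|g\| .$$
Suppose that $\alpha_j\le\tau\le1$ for all $j$ outside a set $H$. Then $\sum_{j\notin H}\alpha_j^2\le\tau$, and Hölder's inequality over $j$ yields
$$\sum_{j\notin H}\|\Delta_jP_\ell v\|^2\le C^\ell r^{\ell-1}\tau^{1-2/r}.\tag{13}$$
The Möbius coefficients of $\Delta_jP_\ell v$ are the scores of the sets containing $j$. So Lemma 12 and the choice $r=2+\log(1/\tau)$ give
$$\sum_{S\not\subseteq H}\mathcal E_S^2\le C^\ell\,\tau\,\big(2+\log(1/\tau)\big)^{\ell-1}.\tag{14}$$
If $H$ consists of the $M$ features with largest $\alpha_j$, we may take $\tau=1/(M+1)$.

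**Part (a).** Take $M=\lfloor(k/2)^{1/\ell}\rfloor$. At most $M^\ell\le k/2$ nonempty sets of size at most $\ell$ lie in $H$. So at least $k/2$ of the $k$ largest scores appear in (14), and the bound follows.

**Part (c).** Let $p$ be uniform. The pooled surrogate is the conditional expectation of $P_\ell v(X_p)$ given $X_p\cap H$ and $|X_p|$. Conditioning also on $p$ does not change it. It is therefore at least as close to $P_\ell v$ as the conditional expectation given only $X_p\cap H$ and $p$. Its squared distance from $P_\ell v$ is thus at most
$$\sum_{S\not\subseteq H}\int\sigma^{2s}(P_\ell v)_S^2\,dp\le\sum_{j\notin H}\|\Delta_jP_\ell v\|^2\le C^\ell M^{-1/2},$$
by (13) with $r=4$. Choose $\ell$ by Theorem 4 so that $\mathrm{Err}_\ell\le\varepsilon/4$, and then $M$ so that this distance is at most $\varepsilon/4$.

**Part (b)** follows from the next lemma with $k=\binom m\ell$.

**Lemma 14.** Fix $\ell\ge2$ and let $m$ be large. There is $\lambda\ge c_\ell m^{-(\ell+1)/2}(\log m)^{-\ell/2}$ with the following property. For any signs $\xi_T$ indexed by the $\ell$-subsets of $[m]$, some normalized monotone game on $2m$ players, with values in $m^{-2\ell}\mathbb Z$, satisfies
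$$\big|\mathcal E_{\{2i-1\,:\,i\in T\}}-\lambda\xi_T\big|\le\lambda/2\quad\text{for all }T .$$

*Proof.* For $x\in\{0,1\}^{2m}$, let $z_i=x_{2i-1}-x_{2i}$ and
$$G=m^{(1-\ell)/2}\sum_T\xi_T\prod_{i\in T}z_i .$$
For $0\le|U|\le\ell$, the coefficient vector of the derivative $\partial_UG$ in $z$ has norm at most $m^{(1-|U|)/2}$. Call $x$ *good* if $|\partial_UG|\le\Gamma m^{(1-|U|)/2}$ for all such $U$, where $\Gamma=C_\ell(\log m)^{\ell/2}\ge1$. The empty and full coalitions are good. For each $p$, the $z_i$ are independent and centered. By (8) with $r=8\ell\log m$ and a union bound, $X_p$ is good with probability at least $1-m^{-6\ell}$.

Consider two good points at Hamming distance $h$. If $h\le\sqrt m$, Taylor's formula bounds the change in $G$ by $\sum_{i=1}^\ell\Gamma m^{(1-i)/2}h^i/i!\le2\Gamma h$. If $h>\sqrt m$, the change is at most $2\Gamma\sqrt m\le2\Gamma h$. Hence
$$\tilde G(x)=\min_{x'\text{ good}}\big(G(x')+2\Gamma\|x-x'\|_1\big)$$
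is $2\Gamma$-Lipschitz and equals $G$ at good points. The game $(\sum_ix_i+\tilde G/(2\Gamma))/(2m)$ is then normalized and monotone. Rounding it down to multiples of $m^{-2\ell}$ preserves both properties. Call the result $v$.

Let $v^\circ=(\sum_ix_i+G/(2\Gamma))/(2m)$. This game has order $\ell$, so its scores are its Möbius coefficients. Those in the statement equal $\lambda\xi_T$, with $\lambda=m^{-(\ell+1)/2}/(4\Gamma)$.

The difference $w=v-v^\circ$ has absolute value at most $m^{-2\ell}$ at good points and at most $3m^{(\ell-1)/2}$ everywhere. So $\|w\|\le2m^{-2\ell}$. Adjacent coalitions have weights within a factor $2m$ in Definition 2, so $\|\Delta_jw\|^2\lesssim m\|w\|^2$. By (2) and Lemma 12, every score of $w$ on a nonempty set has absolute value at most $C_\ell m^{1/2-2\ell}\le\lambda/2$. ∎

### D.6 Proof of Theorem 8

**Upper bound.** Draw arrival times and an independent uniform level in $(0,1)$. The *pivot* $J$ is the feature whose arrival first lifts the insertion curve to that level. Given the arrival times, $J=j$ with probability $D_j$, so $\Pr(J=j)=\alpha_j$. Binary search finds $J$ with $O(\log d)$ evaluations.

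Choose $\tau=c_\ell\,\varepsilon^2/\log^{\ell-1}(1/\varepsilon)$ so that the right side of (14) is at most $\varepsilon^2/2$. The algorithm has two stages.

1. Draw $N_1=\lceil\tau^{-1}\log(10/\tau)\rceil$ pivots, and let $H$ be the set of them. At most $1/\tau$ features have $\alpha_j>\tau$, and each is missed with probability at most $\tau/10$. So (14) applies to $H$ with probability at least $0.9$.

2. Draw $N_2$ fresh samples of times and levels. For each, decide whether $J\in H$ and identify it if so. This takes $O(\log N_1)$ evaluations, by binary search among the coalitions just before and just after the arrivals of members of $H$. For each nonempty $S\subseteq H$ with $s\le\ell$, let $j=\min S$ and output the sample mean of
$$\mathbf 1[J=j]\,K_{\ell,s}(t_j)\prod_{i\in S\setminus j}\big(\mathbf 1[t_i<t_j]-t_j\big).$$
Output $0$ for all other sets.

By (3), the estimates for $S\subseteq H$ are unbiased. Each sample contributes to at most $N_1^{\ell-1}$ sets, by at most $C_\ell$ each. The expected squared error on subsets of $H$ is therefore at most $C_\ell N_1^{\ell-1}/N_2$. With $N_2=\lceil C_\ell N_1^{\ell-1}/\varepsilon^2\rceil$, this error is at most $\varepsilon^2/2$ with probability at least $0.9$. The total number of evaluations is
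$$O(N_1\log d+N_2\log N_1)=\widetilde O(\varepsilon^{-2}\log d+\varepsilon^{-2\ell}).$$

**Lower bound.** Suppose that $F$ games take values in a common set of size $b$, and that their score vectors are more than $2\varepsilon$ apart. A deterministic algorithm making $N$ evaluations has at most $b^N$ outputs on this family, and each output is correct for at most one game. Averaging over the randomness of an algorithm gives $b^N\ge2F/3$. We apply this to two families.

First, take the games of Lemma 14 and add dummy players, which changes no score by (3). Let $k=\binom m\ell$. The Gilbert–Varshamov bound gives $2^{ck}$ sign vectors at pairwise Hamming distance at least $k/4$. Their score vectors are at least $\lambda\sqrt k/2\ge c_\ell m^{-1/2}(\log m)^{-\ell/2}$ apart. This exceeds $2\varepsilon$ for $m=\lfloor c_\ell\,\varepsilon^{-2}/\log^\ell(1/\varepsilon)\rfloor$. With $b=m^{2\ell}+1$, we obtain $N\ge c_\ell m^\ell/\log m=\widetilde\Omega(\varepsilon^{-2\ell})$.

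Second, take the additive games $|S\cap R|/m$ with $|R|=m=\lfloor1/(8\varepsilon^2)\rfloor$. A greedy packing gives $(d/m)^{cm}$ sets $R$ whose pairwise symmetric differences have size at least $m$. Their score vectors are at least $m^{-1/2}>2\varepsilon$ apart. With $b=m+1$ and $d\ge\varepsilon^{-3}$, we obtain $N=\widetilde\Omega(\varepsilon^{-2}\log d)$. ∎
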